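# EDGE-CONNECTIVITY AUGMENTATION OF A GRAPH WITH A FIXED NUMBER OF EDGE TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is to be made $k$-edge-connected, $k\ge2$, by new edges of $h$ types. A type consists of all the edges between two given vertex sets, and parallel edges are allowed. For every fixed $h$ we solve two problems exactly in polynomial time: finding an augmentation with a prescribed number of edges of each type, and finding a cheapest augmentation when each type has a nonnegative cost. The number $k$ is part of the input. In particular, partition constrained augmentation of a graph with a fixed number of classes is polynomial for every pattern of allowed pairs of classes, including the one where new edges must stay inside the classes. The algorithms rest on a proximity theorem: an augmentation can be adjusted to any other attainable edge counts by changing a number of edges linear in the change of the counts, with a factor depending only on $h$. This factor, and with it the degree of the polynomial, is very large.

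**Key words.** edge-connectivity augmentation, partition constraints, splitting off, proximity

**AMS subject classifications.** 05C40, 05C85, 90C27

## 1. Introduction.

This paper asks which restrictions on the new edges leave edge-connectivity augmentation tractable. See [19] for a survey of the area.

The basic problem is *global edge-connectivity augmentation*: make a graph $G=(V,E)$ $k$-edge-connected with as few new edges as possible. It was solved by Watanabe and Nakamura [21]. Frank [8] gave a method that also handles degree bounds and costs induced by vertex weights. One joins a new vertex to $V$ and then removes it by splitting off.

At the other extreme is *augmentation from a given set of links*, where the allowed edges and their costs are arbitrary. This problem is NP-hard already when $G$ is a tree and $k=2$ [9]. It has approximation algorithms [13, 20], and algorithms parameterized by the number of new edges [17, 14].

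Between the two lies *partition constrained augmentation*, where each new edge must join two different classes of a partition of $V$. Bang-Jensen, Gabow, Jordán, and Szigeti [1] gave a minimax theorem and a polynomial algorithm. Bernáth, Grappe, and Szigeti extended both to hypergraphs [3], and then [4] to the symmetric crossing supermodular functions of Benczúr and Frank [2]. These results concern one pattern of allowed pairs of classes, with unit costs. To our knowledge, no polynomial algorithm was known for the opposite pattern, where new edges must lie inside the classes, even for two classes. We recall this question from the open problems of [1, 19].

We consider *augmentation with edge types*. A type is a pair of subsets of $V$, and an edge of that type joins a vertex of the first to a vertex of the second. Each such edge may be used any number of times. The *profile* of an augmentation lists how many edges of each type it has. For $h$ types and $k\ge2$ we prove the following.

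* If $F^*$ is an augmentation with profile $M^*$ and some augmentation has profile $M$, then one with profile $M$ differs from $F^*$ in at most $C\|M-M^*\|_1$ edges, where $C$ depends only on $h$ (Theorem 16).
* For fixed $h$, one can find in polynomial time an augmentation with a given profile, or one of minimum cost for given nonnegative costs of the types, or decide that none exists (Theorem 18).

The first statement resembles the sensitivity theorem for integer programs [6], but its constant does not depend on $G$ or $k$. The second covers every pattern and every nonnegative cost matrix on a fixed number of classes. Unless P = NP, the restriction to fixed $h$ cannot be dropped. Our results do not contain those of [4], which allow set functions and arbitrarily many classes and give a minimax formula.

Frank's method now needs one new vertex per type, and two difficulties arise. The degrees at the different new vertices must be chosen together, and splitting off one new vertex may create an obstacle at another. Section 3 removes the second difficulty using the splitting off theorem of [4]. Section 4 treats the first. There we find many small exchanges such that each cut is violated by few of them, and use Ramsey's theorem to assemble from their parts an exchange that violates no cut. We borrow uncrossing from [13] and a decomposition idea from $n$-fold integer programming [7]. Ramsey-type reasoning is applied to augmentation, for a different purpose, in [14]. Section 5 treats costs, section 6 gives applications, and section 7 gives the algorithms.

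## 2. Definitions.

**Graphs and cuts.** Graphs may have loops and parallel edges. Multisets are identified with integer vectors, and $\|\cdot\|$ is the $\ell_1$-norm. We are given $G=(V,E)$ with $n=|V|\ge2$ and an integer $k\ge2$.

We work with graphs $\Gamma$ on sets $W\supseteq V$ and call the elements of $V$ *terminals*. A *cut* is a set $X\subseteq W$ such that both $X$ and $\overline X=W\setminus X$ contain a terminal. The *degree* $d(X)=d_\Gamma(X)$ is the number of edges leaving $X$, and $d(X,Y)$ counts the edges between disjoint sets $X,Y$. The graph is *good* if all cuts have degree at least $k$. A cut of degree $k$ is *tight*. Two sets *cross* if they divide the ground set into four nonempty parts.

For three sets $X_1,X_2,X_3$, let $X_0^\star$ be their intersection, $U$ their union, and $X_i^\star$ the set of vertices lying only in $X_i$. The following standard relations can be checked edge by edge:

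$$d(X)+d(Y)=d(X\cap Y)+d(X\cup Y)+2d(X\setminus Y,Y\setminus X),\tag{1}$$

$$d(X)+d(Y)=d(X\setminus Y)+d(Y\setminus X)+2d(X\cap Y,\overline{X\cup Y}),\tag{2}$$

$$d(X_1)+d(X_2)+d(X_3)\ge\sum_{i=0}^3d(X_i^\star)+2d(X_0^\star,\overline U).\tag{3}$$

**Types and links.** A *type* $t\in\{1,\dots,h\}$ is a pair $(R_t,B_t)$ of nonempty, possibly overlapping subsets of $V$. A *link* of type $t$ is a triple $(t,u,v)$ with $u\in R_t$ and $v\in B_t$, regarded as an edge $uv$. It has a *red end* at $u$ and a *blue end* at $v$. Two ends are equal if they have the same type, color, and vertex.

For a multiset $F$ of links, $\partial F$ is the multiset of its ends, and the *profile* $M(F)\in\mathbb Z_+^h$ counts its links by type. We call $F$ a *solution* if $G+F$ is good. A vector is *feasible* if it is the profile of a solution. Increasing a coordinate preserves feasibility.

*Refining* type $t$ by a partition of $V$ means replacing it by the types $(R_t\cap A,B_t\cap A')$ with both sets nonempty, where $A,A'$ run through the partition. Each link of type $t$ receives exactly one of these subtypes.

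**Star graphs.** Let $H$ be a set of types. A link is *exceptional* if its type is not in $H$. To form $\Gamma(F,H)$, add to $G$ the exceptional links of $F$ and, for each $t\in H$, a new vertex $s_t$, called a *hub*. For every end of type $t\in H$ in $\partial F$, join $s_t$ to the vertex of that end by an edge of the same color, called a *spoke*. If a nonexceptional link leaves a set, then so does one of its two spokes. This gives the following.

**OBSERVATION 1.** *If $F$ is a solution, then $\Gamma(F,H)$ is good. A cut that avoids $s_t$ and contains both ends of $j$ links of $F$ of type $t\in H$ has degree at least $k+2j$.*

**Operations.** *Splitting off* two edges $su,sv$ replaces them by $uv$. Except in Theorem 3, one of the two is red and the other blue, so that splitting off at $s_t$ creates a link of type $t$. *Detaching* some edges at a nonterminal $s$ moves them from $s$ to a new nonterminal. For $A\subseteq V$, let $\lambda_\Gamma(A)=\min\{d_\Gamma(X):X\cap V=A\}$.

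**OBSERVATION 2.** *Neither splitting off nor detaching increases $\lambda(A)$.*

We use two splitting off theorems.

**THEOREM 3** (Mader [16]; see [8]). *If $s$ has even degree and is incident to no cut-edge, then all its edges can be split off in pairs so that the local edge-connectivities between the other vertices are preserved.*

A function $p:2^V\to\mathbb Z$ with $p(\emptyset)=0$ is *symmetric crossing supermodular* if $p(A)=p(V\setminus A)$ for all $A$ and $p(A)+p(A')\le p(A\cap A')+p(A\cup A')$ for crossing $A,A'$. A graph *covers* $p$ if $d\ge p$. The next statement follows from [4, Theorem 62] for two classes, together with Lemma 2, Definitions 7–9, and Claims 39–41 there. Its two cases come from the $C_4^*$- and $C_5^*$-obstacles.

**THEOREM 4** (Bernáth, Grappe, and Szigeti [4]). *Let $p$ be symmetric crossing supermodular, $\{P_1,P_2\}$ a partition of $V$, and $m:V\to\mathbb Z_+$ with $m(P_1)=m(P_2)$. Suppose that some graph with degrees $m$ covers $p$, but no such graph has all its edges between $P_1$ and $P_2$. Then $V$ has one of the following partitions:*

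1. *$\{A_1,\dots,A_4\}$, where $m(A_i)=p(A_i)\ge1$ for all $i$, $p(A_1\cup A_2)+p(A_2\cup A_3)=m(P_1)$, and $A_1\cup A_3$ and $P_1$ contain the same elements of positive $m$-value;*
2. *$\{A_1,\dots,A_4,B\}$, where $p(B)=2$ and $p(A_i)=p(A_i\cup B)=p(A_i\cup A_{i+1})=1$ for all $i$ modulo $4$.*

## 3. Preliminaries.

### 3.1. Splitting off at one hub.

In this subsection $\Gamma$ is good and $s$ is a nonterminal with $q$ red and $q$ blue edges, all going to terminals. There may be other nonterminals.

**LEMMA 5.** *If the edges at $s$ cannot all be split off so that the graph stays good, then both of the following hold:*

1. *two tight cuts avoiding $s$ together contain all red neighbors of $s$;*
2. *every set containing all red neighbors and no blue neighbor of $s$ has degree at least $2k$.*

*Proof.* We may assume that no neighbor is both red and blue. Indeed, join each terminal to a new twin terminal by $k+1$ parallel edges and move the red edges to the twins. No cut of degree at most $k$ separates twins, so the assertion for the new graph implies it for the old one.

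Put $d'=d_{\Gamma-s}$, $p(A)=k-\lambda_{\Gamma-s}(A)$ for $\emptyset\ne A\ne V$, and $p(\emptyset)=p(V)=0$. By (1), $p$ is symmetric crossing supermodular. Let $m(v)$ count the edges $sv$, and let $P_1$ be the set of red neighbors. A cut-edge at $s$ would separate two terminals, contrary to $k\ge2$. Thus Theorem 3 gives a graph with degrees $m$ covering $p$, and Theorem 4 applies.

Choose $Y,Y'\subseteq W-s$ attaining $\lambda_{\Gamma-s}$ for $A_1\cup A_2$ and $A_2\cup A_3$. They divide $W-s$ into four parts $Y_i\supseteq A_i$.

Suppose that the second case of Theorem 4 holds. Applying (3) to sets attaining $\lambda_{\Gamma-s}(A_i\cup B)$, $i=1,2,3$, gives $3(k-1)\ge3(k-1)+k-2$. Hence $k=2$. Now $d'(Y)=d'(Y')=1$ and $d'(Y_i)\ge1$ for all $i$, so the edges between the four parts form a perfect matching of the parts. Then $d'(Y)$ is even, a contradiction.

So the first case holds. We have $d'(Y)+d'(Y')=2k-q$ and $d'(Y_i)\ge k-m(A_i)$. By (1) and (2), these inequalities are equalities, and no edge joins $Y_1$ to $Y_3$. Thus every $Y_i$ is tight in $\Gamma$ and $d(Y_1\cup Y_3)=2k$. This proves 1.

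Let $X$ be as in 2. The side of $s$ does not affect $d(X)$, so assume $s\notin X$. Since $X\cap Y_1$ and $X\cap Y_3$ are cuts, (1) shows that adding $Y_1$ and then $Y_3$ to $X$ does not increase its degree. Since $Y_2\setminus X$ and $Y_4\setminus X$ are cuts, (2) shows the same for then removing $Y_2$ and $Y_4$. Hence $d(X)\ge d(Y_1\cup Y_3)=2k$. ∎

**LEMMA 6.** *Let $k\ge7$. If no three red edges at $s$ can be detached so that the graph stays good, then at most four cuts, each avoiding $s$ and of degree at most $k+2$, contain the ends of all but at most two red edges.*

*Proof.* Call a cut *near* if it avoids $s$ and has degree at most $k+2$. Suppose that a cut $X$ avoiding $s$ contains $j$ of the ends of three detached edges. Then $X$ together with the new vertex has degree $d(X)+3-2j$. Hence among any three red edges, two end in a common near cut.

For a terminal $u$, consider the terminals lying in near cuts through $u$. Two such cuts cover them all. Otherwise three members of a minimal cover would each have a private terminal, and (3) would give $3(k+2)\ge4k$.

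If every two red edges end in a common near cut, we are done. Otherwise take two that do not, ending at $u$ and $u'$. Every other red edge ends in a near cut through $u$ or $u'$. ∎

For a set $S$ of disjoint pairs of edges at $s$, let $\Gamma_S$ be obtained by splitting off these pairs.

**LEMMA 7.** *If $A$ is a multiset of edges on $V$ and $\Gamma_S+A$ is good, then $\Gamma_{S'}$ is good for some $S'\subseteq S$ with $|S\setminus S'|\le2|A|$.*

*Proof.* Removing the edges of $A$ one at a time, we may assume $A=\{xy\}$. Consider the cuts of $\Gamma_S$ that avoid $s$ and have degree less than $k$. Each has degree $k-1$ and contains exactly one of $x,y$.

The terminal sets of those containing $x$ form a chain. Otherwise (2) would give a cut of degree less than $k$ containing neither $x$ nor $y$. Since $\Gamma$ is good, the smallest member of the chain contains both ends of a pair of $S$. Restoring this pair repairs the whole chain. Do the same for $y$. ∎

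### 3.2. Splitting off at several hubs.

The next lemma provides a star graph in which no obstacle can appear after a limited change.

**LEMMA 8.** *For every $h$ there is an integer $K$ with the following property. For every solution $F$ and integer $b\ge1$, there are a refinement into at most $256h$ types and a set $H$ of refined types such that:*

1. *at most $Kb$ links of $F$ are exceptional;*
2. *if $F'$ is a multiset of links with $\|\partial F'-\partial F\|\le b$ in the refined types, and a good graph $\Gamma'$ arises from $\Gamma(F',H)$ by splitting off at most $b$ pairs, then all remaining spokes can be split off so that the graph stays good.*

*Proof.* Put $\theta_i=(13h)^ib$ and $K=18h(13h)^h$.

Suppose first that $k\le8\theta_h$. Do not refine, and let $H$ consist of the types with more than $2k+2b$ links in $F$. Then 1 holds. Every hub of $\Gamma'$ has more than $2k$ red spokes, which excludes Lemma 5.1. So the hubs can be split off one after another.

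Now let $k>8\theta_h$. Start with all types in $H$ and call them *untreated*. In round $i=1,2,\dots$, look in the current star graph for an untreated type $t$ and at most four cuts that avoid $s_t$, have degree at most $k+\theta_i$, and contain all but at most $\theta_i$ red ends of type $t$. If they exist, *treat* $t$ as follows. Refine $t$ by the partition of $V$ generated by these cuts. Keep a subtype in $H$ if one of the cuts contains its red side and is disjoint from its blue side.

A link that becomes exceptional has its red end outside all the cuts or both ends in one of them. By Observation 1, there are at most $\theta_i+4\cdot\theta_i/2=3\theta_i$ such links.

Let $i\le h+1$ be the first round in which nothing is found, and let $\Gamma$ be the final star graph. It has at most $3(\theta_1+\dots+\theta_{i-1})\le4\theta_{i-1}$ exceptional links, which gives 1. Each of $\Gamma,\Gamma'$ has at most $4\theta_{i-1}+3b$ edges that the other lacks. Therefore

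$$|d_\Gamma(X)-d_{\Gamma'}(X)|\le7\theta_{i-1}\quad\text{for all }X.\tag{4}$$

In $\Gamma'$, detach three red spokes from each untreated hub in turn, keeping the graph good. Suppose this fails at $s_t$. Take the cuts given by Lemma 6 and delete the detached vertices from them. In $\Gamma$ they have degree at most $k+2+3h+7\theta_{i-1}\le k+\theta_i$, and they miss at most $2+2b\le\theta_i$ red ends of type $t$. This contradicts the choice of $i$.

Next split off the hubs of the subtypes, one after another. Each subtype has a set $A\subseteq V$, containing its red side and avoiding its blue side, with $\lambda(A)\le k+\theta_{i-1}$ at the time of the refinement. Treating a type consists of detaching and splitting off. So by Observation 2 and (4), we now have $\lambda(A)\le k+8\theta_{i-1}<2k$. This excludes Lemma 5.2.

Finally, take the untreated hubs $s_t$ in turn and merge the detached vertex $s_t'$ back into $s_t$. The graph stays good. No tight cut $Y$ avoiding $s_t$ contains the ends of two of the three detached spokes, since $Y+s_t'$ would have had degree less than $k$ before the merging. This excludes Lemma 5.1, so $s_t$ can be split off. ∎

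### 3.3. Cuts of small degree.

**LEMMA 9.** *Let $\Gamma$ be good with at most $\ell$ nonterminals, let $c$ be a positive integer, and let $\mathcal C$ be the family of cuts of degree less than $k+c$.*

1. *$\mathcal C$ has at most $(q+1)^{2c+4}$ traces on any set of $q$ terminals.*
2. *For every probability measure on $V$ and every $\varepsilon>0$ there is $\mathcal N\subseteq\mathcal C$, of size bounded in terms of $\ell,c,\varepsilon$, such that each member of $\mathcal C$ differs from some member of $\mathcal N$ only in a set of terminals of measure at most $\varepsilon$.*

*Proof.* Let $S\subseteq V$ with $|S|\ge2$. By the theorem of Lovász [15] and Cherkassky [5], paths joining distinct vertices of $S$ can be packed fractionally with total value $\frac12\sum_{u\in S}\lambda_u$, where $\lambda_u\ge k$ is the least number of edges separating $u$ from $S-u$. A random subset of $S$ separates half of this value on average. Hence, for some $S'\subseteq S$, every set with trace $S'$ has degree at least $k|S|/4$.

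If $\mathcal C$ shatters $S$, it follows that $k|S|/4<k+c$. So the VC-dimension of $\mathcal C$ on $V$ is at most $2c+4$. Now 1 is Sauer's lemma [18]. By Haussler's packing theorem [11], a family of bounded VC-dimension has an $\varepsilon$-dense subfamily of size bounded in terms of that dimension and $\varepsilon$. Applying this for each trace on the nonterminals gives 2. ∎

## 4. Profile specified version.

Put $\ell=257h$ and $c=2(4\ell+1)!\,6^{4\ell+1}$. Sections 4.1–4.4 prove the following exchange theorem.

**THEOREM 10.** *For every $h$ and $0<\delta\le1$ there are $N_0$ and $\delta_0>0$ with the following property. Let $F,F^*$ be solutions with $N=|F|+|F^*|\ge N_0$, and put $\Delta=M(F^*)-M(F)$.*

1. *Let $Q$ be a $0/1$ matrix with $h$ columns and at most $h$ rows. If $\|Q\Delta\|\le\delta_0N$ and $\|\partial F-\partial F^*\|\ge\delta N$, then some solution $F'$ satisfies $QM(F')=QM(F)$ and $\|\partial F'-\partial F^*\|<\|\partial F-\partial F^*\|$.*
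2. *If $w\in[-1,1]^h$ and $w\cdot\Delta\ge\delta N$, then $M(F)+v$ is feasible for some $v\in\mathbb Z^h$ with $\|v\|\le c$ and $w\cdot v>0$.*

We prove both parts together, taking $Q=0$ in part 2.

### 4.1. Elements and moves.

Apply Lemma 8 to $F$ with $b=2c$. Let $\Gamma$ be $\Gamma(F,H)$ together with an isolated *new hub* for each of the $h$ original types. There are at most $\ell$ hubs in all, and at most $2cK$ exceptional links. The spokes of $\Gamma$ are called *old*.

For each end of $F^*$, define a *new spoke* of the same color, joining its vertex to the new hub of its type. Let $\Gamma^*$ arise from $\Gamma$ by deleting all old spokes and adding all new ones. By Observation 1, $\Gamma$ and $\Gamma^*$ are good. Unless stated otherwise, ends and profiles refer to the original types.

**Tight sets.** Let $u$ be a terminal with an old spoke. By (2), the tight cuts of $\Gamma$ that contain $u$ and lie in $V$ form a chain. If there is one, let $Z_u$ be the smallest. As in [4, Claim 15], these sets form a laminar family. Indeed, if $Z_u,Z_v$ intersect and are not nested, then $u\notin Z_v$, and (2) makes $Z_u\setminus Z_v$ a smaller tight set containing $u$.

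The *weight* of a set of terminals is the number of old and new spokes ending in it. The total weight is at most $2N$.

**Constants.** Let $\beta=\delta/(72c^2)$. Fix a sequence $\beta=\eta_0>\eta_1>\cdots$, where each term is sufficiently small in terms of $h$, $\delta$, and the preceding term. For some $i\le\lceil2/\beta\rceil$, at most $\beta N$ old spokes end at vertices $u$ such that $Z_u$ has weight in $(\eta_{i+1}N,\eta_iN]$. Put $\eta=\eta_i$ and $\varepsilon=\eta_{i+1}$.

Below, $N$ is assumed large and $\delta_0$ small in terms of $h,\delta,\eta,\varepsilon$. Since $(\eta,\varepsilon)$ comes from a finite list determined by $h$ and $\delta$, this defines $N_0$ and $\delta_0$.

An old spoke at $u$ is *bound* if $Z_u$ has weight at most $\varepsilon N$. It is *free* if $Z_u$ does not exist or has weight more than $\eta N$. Let $\mathcal Z$ consist of the maximal sets among the $Z_u$ of weight at most $\varepsilon N$. These sets are disjoint, and every old spoke ending in one of them is bound. Contracting each to a single terminal gives a good graph $\Gamma^\circ$.

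**Elements.** We partition the old and new spokes into *elements* in three steps.

1. Take a maximum matching between equal ends of $F$ and $F^*$. An old and a new spoke whose ends are matched form a *neutral* element.
2. Pair each remaining bound spoke, ending at $u$ say, with a remaining new spoke ending in $Z_u$.
3. Every spoke still left is an element by itself.

Step 2 is possible by Hall's theorem. A union of sets $Z_u$ is a disjoint union of such sets, and each of these receives at least as many new spokes as old ones, because it is tight in $\Gamma$ and $\Gamma^*$ is good.

There are between $N-2cK$ and $2N$ elements. The spokes of an element end at a single terminal of $\Gamma^\circ$, its *location*. An element is *forbidden* if it contains

* an old spoke that is neither bound nor free,
* an old spoke whose hub has degree less than $3\varepsilon N$, or
* a new spoke whose end is matched to an end of an exceptional link.

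At most $\beta N+3\ell\varepsilon N+4cK\le2\beta N$ elements are forbidden.

In part 1, put $\varphi(e)=0$ if the element $e$ is neutral and $\varphi(e)=1$ otherwise. In part 2, a new spoke of type $t$ contributes $w_t/2$ to $\varphi(e)$, and an old spoke of original type $t$ contributes $-w_t/2$. In both cases the hypothesis gives

$$|\varphi(e)|\le1,\qquad\sum_e\varphi(e)\ge\delta N/3.\tag{5}$$

**Moves.** For a set $g$ of elements, let $v_t(g)$ be the number of its red new spokes of type $t$ minus the number of its red old spokes of original type $t$. The *balance equations* state that $g$ has equally many red and blue spokes at each hub, and that $Qv(g)=0$. These are at most $2\ell$ linear equations with coefficients in $\{0,\pm1\}$.

A *move* is a set $g$ of at most $c$ elements satisfying the balance equations, together with a red–blue pairing of its spokes at each new hub. Performing it deletes its old spokes and adds a link for each pair. Denote the resulting graphs by $\Gamma_g$ and $\Gamma_g^\circ$. The move *violates* a cut of $\Gamma^\circ$ if that cut has degree less than $k$ in $\Gamma_g^\circ$. Such a cut has degree less than $k+c$ in $\Gamma^\circ$.

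A move is *useful* if it has no forbidden element and $\varphi(g):=\sum_{e\in g}\varphi(e)>0$.

**CLAIM 11.** *Suppose that a useful move $g$ violates no cut and has at most one element at each contracted vertex. Then the conclusion of Theorem 10 holds.*

*Proof.* We first show that $\Gamma_g$ is good.

Consider a cut $X$ whose terminals all lie in one $Z\in\mathcal Z$. A hub that loses spokes keeps at least $2\varepsilon N$ of them, and at most $\varepsilon N$ end in $Z$. Removing such a hub from $X$ does not increase $d_{\Gamma_g}(X)$, so assume that $X$ contains none. Then at most one deleted spoke leaves $X$. Thus $d_{\Gamma_g}(X)\ge k$, unless $X$ is tight in $\Gamma$ and a deleted spoke ends at some $u\in X$.

In that case (1) shows that $X\cap Z_u$ is tight, so $Z_u\subseteq X$. The deleted spoke is bound, so its element supplies a link with one end in $Z_u$. The other end is outside $Z$, and again $d_{\Gamma_g}(X)\ge k$.

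Now suppose that some cut $X$ has degree less than $k$ in $\Gamma_g$, and choose it to divide as few members of $\mathcal Z$ as possible. It divides some $Z$, because $\Gamma_g^\circ$ is good. By the case just treated, both $X$ and $\overline X$ have terminals outside $Z$. Hence $X\cup Z$ and $X\setminus Z$ are cuts.

If the element located at $Z$ is a single new spoke, let $d'$ be the degree function of $\Gamma_g$ without the corresponding link $f$. Otherwise let $d'=d_{\Gamma_g}$. Then $d'(Z)=k$, and $d'\ge k$ on the nonempty subsets of $Z$. By (1) and (2), both $d'(X\cup Z)$ and $d'(X\setminus Z)$ are at most $d'(X)$. The link $f$, if defined, leaves only one of these two sets. This contradicts the choice of $X$.

So $\Gamma_g$ is good. Let $F'$ consist of the exceptional links, the new links, and an arbitrary red–blue pairing of the remaining spokes at each hub. Then $\|\partial F'-\partial F\|\le2c$ in the refined types. Apart from isolated hubs, $\Gamma_g$ arises from $\Gamma(F',H)$ by splitting off at most $c$ pairs. Lemma 8 gives a solution with ends $\partial F'$, and its profile is $M(F)+v(g)$.

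In part 1, a neutral element does not change the ends. Every other element of $g$ only removes unmatched ends of $F$ or adds unmatched ends of $F^*$, and there is at least one such element. In part 2, $\|v(g)\|\le c$ and $w\cdot v(g)=\varphi(g)>0$. ∎

### 4.2. A random move.

By Lemma 9.2 there is a family $\mathcal N$ of cuts of $\Gamma^\circ$ of degree less than $k+c$ such that

$(*)$ every cut of degree less than $k+c$ differs from a member of $\mathcal N$ only in a set of terminals at which at most $\varepsilon N$ elements are located.

Moreover $|\mathcal N|$ is bounded, which in this subsection means bounded in terms of $h$ and $\varepsilon$.

Let $\mathcal F$ be the closure of $\mathcal N$ under three operations: complementing, adding or deleting a new hub, and forming $X\cap Y$ and $X\cup Y$ when both are cuts. Then $|\mathcal F|$ is bounded. By (1), the value of $d_{\Gamma^\circ}-k$ on a newly formed set is at most the sum of its values on two earlier ones. So $d_{\Gamma^\circ}-k$ is bounded on $\mathcal F$.

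Put two elements in the same *class* if their spokes have the same hubs and colors, both or neither are neutral, and their locations lie in the same members of $\mathcal F$. The number of classes is bounded. Discard the classes with fewer than $c$ elements. Also discard every class whose old spokes join $X\setminus Y$ to $Y\setminus X$ for some $X,Y\in\mathcal F$ such that $X\cap Y$ and $X\cup Y$ are cuts. By (1), a bounded number of elements is discarded.

For an element or class $e$, let $a_e(X)$ be the change of $d(X)$ caused by deleting the old spoke and adding the new spoke of one such element. Let $\mathcal K$ be the cone of nonnegative vectors $x$, indexed by the remaining classes, that satisfy the balance equations and

$$a_x(X):=\sum_e x_ea_e(X)\ge0\quad\text{for all }X\in\mathcal F.$$

The bound in the next claim does not depend on $\varepsilon$. This is what keeps the choice of constants from being circular.

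**CLAIM 12.** *Every extreme ray of $\mathcal K$ contains a nonzero integer vector of norm at most $c/2$.*

*Proof.* Let $x$ span the ray, and restrict all equations to its support. Let $\mathcal T=\{X\in\mathcal F:a_x(X)=0\}$. The balance equations and the equations of $\mathcal T$ determine $x$ up to a scalar.

Suppose that $X,Y\in\mathcal T$ cross. After complementing $Y$ if necessary, $X\cap Y$ and $X\cup Y$ are cuts. By (1) and the discarding rule,

$$a_e(X)+a_e(Y)\ge a_e(X\cap Y)+a_e(X\cup Y)$$

for every remaining class. So $X\cap Y,X\cup Y\in\mathcal T$, and equality holds on the support of $x$.

Let $\mathcal L$ be a maximal cross-free subfamily of $\mathcal T$. If $X$ crosses $Y\in\mathcal L$, then $X\cap Y$ and $X\cup Y$ each cross fewer members of $\mathcal L$ than $X$ does. By induction, the equations of $\mathcal L$ span those of $\mathcal T$.

Represent $\mathcal L$ by a tree $T$. The vertices of $\Gamma^\circ$ are placed at its nodes, and its edges correspond to the complementary pairs in $\mathcal L$. A spoke leaves a member of $\mathcal L$ exactly when its path in $T$ uses the corresponding edge. Root $T$ at a node holding a hub, and let $T_0$ be the subtree spanned by the nodes holding hubs. A node of $T_0$ is *plain* if it holds no hub and has exactly one child in $T_0$. At most $2\ell$ nodes of $T_0$ are not plain.

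For each nonroot node $z$, modify the equation of its parent edge as follows.

* If $z\notin T_0$, subtract the original equations of all child edges. The result involves only classes located at $z$. Its coefficient is $1$ for a single new spoke, $-1$ for a single old spoke, and $0$ for a pair.
* If $z$ is plain, subtract the original equation of its child edge in $T_0$. The result involves only classes located at $z$ or in the components of $T-T_0$ attached to $z$. Each of their spokes contributes $\pm1$.
* Otherwise keep the equation.

The transformation is triangular, so the new system is equivalent to the old one.

By the equations of the first kind, $x$ is a nonnegative combination of pieces that satisfy them, where a piece is one element or two single spokes located at the same node. Each piece occurs in at most one equation of the second kind, with a coefficient in $[-2,2]$. Cancel pieces of opposite sign within each such equation. This writes $x$ as a nonnegative combination of nonzero nonnegative integer vectors $y_j$ of norm at most $6$ that satisfy all equations of the first two kinds.

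At most $4\ell$ equations remain, including the balance equations. Their values on each $y_j$ lie in $[-6,6]$, and $x$ gives a nontrivial nonnegative dependency among these value vectors. A minimal such dependency has at most $4\ell+1$ terms. By Cramer's rule, its coefficients can be taken to be integers at most $(4\ell)!\,6^{4\ell}$. The corresponding combination of the $y_j$ satisfies all equations, so it is a positive multiple of $x$. Its norm is at most $c/2$. ∎

**CLAIM 13.** *There is a random move $g$ such that:*

1. *$g$ decreases the degree of no member of $\mathcal N$;*
2. *$g$ meets any given set $S$ of elements with probability at most $2c(|S|/N+\varepsilon)$;*
3. *$\mathbb E\varphi(g)\ge\delta/6$.*

*Proof.* Since $\Gamma^*$ is good, the sum of $a_e(X)$ over all elements is at least $k-d_{\Gamma^\circ}(X)$. Thus the vector of sizes of the remaining classes violates each constraint of $\mathcal K$ by at most $\delta_0N$ plus a bounded amount.

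By Hoffman's theorem [12], the distance to $\mathcal K$ is at most the largest violation times a constant depending only on the constraint matrix. Only a bounded number of matrices can occur. Take a nearest $x\in\mathcal K$, spread each coordinate evenly over its class, and give discarded elements the value $0$. For large $N$ and small $\delta_0$ we obtain $\sum_e|x_e-1|\le\varepsilon N$, the sum being over all elements.

By Claim 12, $x=\sum_j\mu_jy_j$ with $\mu_j>0$ and nonzero integer vectors $y_j\in\mathcal K$ of norm at most $c/2$. Since $N/2\le\|x\|\le3N$, the sum $\mu=\sum_j\mu_j$ lies between $N/c$ and $3N$.

Choose $j$ with probability $\mu_j/\mu$. From each class choose, uniformly at random, as many distinct elements as $2y_j$ prescribes. An element $e$ is chosen with probability $2x_e/\mu$. This gives 2 and, by (5) and $\varepsilon\le\delta/12$, also 3.

It remains to pair the chosen new spokes. Let $a(X)$ be the number of new edges leaving $X$ minus the number of chosen old spokes leaving $X$. Initially the new edges are the chosen new spokes, and $a$ is even and nonnegative on $\mathcal F$. We split them off while keeping this property.

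Let $s$ be a new hub that still has spokes. Call $X\in\mathcal F$ a *zero set* if $s\notin X$ and $a(X)=0$. By parity, a red and a blue spoke at $s$ can be split off unless they end in a common zero set.

Suppose that two zero sets $X,Y$ contain the end of the same spoke at $s$. Then their terminal sets are nested. Otherwise $X\setminus Y$ and $Y\setminus X$ belong to $\mathcal F$, and (2), with the discarding rule for $X$ and $\overline Y$, gives $0\ge a(X\setminus Y)+a(Y\setminus X)+2\ge2$.

Consequently, if no red–blue pair can be split off, one zero set $X$ contains the ends of all spokes at $s$. Then $a(X+s)<0$, although $X+s\in\mathcal F$. So the pairing can be completed, and 1 follows. ∎

### 4.3. Many moves.

List the elements of each move in some order and call their positions *coordinates*. The *shape* of a move records the hubs and colors of the spokes in each coordinate, which coordinates are neutral, and the pairing. The number of shapes is bounded in terms of $h$.

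**CLAIM 14.** *There is $D=D(h)$ with the following property. For any $L$, if $\varepsilon$ is small enough in terms of $h,\delta,L$, then there are useful moves $g_1,\dots,g_L$ of one shape such that:*

1. *no two share an element or have elements at the same contracted vertex;*
2. *every cut is violated by fewer than $D$ of them.*

*Proof.* The move of Claim 13 has $\varphi(g)>0$ with probability at least $\delta/(6c)$. It has a forbidden element with probability at most $6c\beta=\delta/(12c)$. Condition on its being useful and having the most likely shape among useful moves. It then meets any set $S$ with probability at most $\kappa(|S|/N+\varepsilon)$, where $\kappa$ depends only on $h$ and $\delta$. By $(*)$ and Claim 13.1, it violates any given cut with probability at most $2\kappa\varepsilon$.

Given $D$ moves, the subset of them that violates a cut is determined by the degree of the cut, the hubs in it, and its trace on at most $cD$ locations. By Lemma 9.1, at most $1+c2^\ell(cD+1)^{2c+4}$ subsets arise. Choose $D$ so that this is less than $2^D$.

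Let $\pi$ be the probability that $D$ independent moves violate a common cut. Take independent moves $g_i^0,g_i^1$ for $i=1,\dots,D$. By $D$ applications of the Cauchy–Schwarz inequality, with probability at least $\pi^{2^D}$ each of the $2^D$ tuples $(g_1^{\omega_1},\dots,g_D^{\omega_D})$, $\omega\in\{0,1\}^D$, violates a common cut.

For each tuple select such a cut, if one exists, by a rule depending only on that tuple. With probability at most $D2^D\cdot2\kappa\varepsilon$, some selected cut is violated by a move outside its tuple. If all tuples have a cut and this does not happen, then all $2^D$ subsets of $g_1^0,\dots,g_D^0$ arise, which is impossible. Hence

$$\pi^{2^D}\le D2^{D+1}\kappa\varepsilon.$$

Now take $L$ independent moves. Property 2 fails with probability at most $L^D\pi$, and property 1 with probability at most $L^2\kappa(c+1)\varepsilon$. Both bounds tend to zero with $\varepsilon$. ∎

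### 4.4. Mixing the moves.

**CLAIM 15.** *If $L$ is large enough in terms of $h$ and $\eta$, then some move of the same shape as $g_1,\dots,g_L$ violates no cut and takes its coordinates from the corresponding coordinates of pairwise different $g_i$.*

*Proof.* We fix the coordinates one at a time. At each stage we have moves $g_i$, $i\in J$, that agree in the fixed coordinates and retain their original elements in the others. The fixed elements come from different indices outside $J$. Every cut is violated by fewer than $D_1$ of these moves, where initially $D_1=D$.

Choose an unfixed coordinate, and let $g_i^j$ be $g_i$ with this coordinate taken from $g_j$. We prove the following for some $D_2$ depending only on $h,\eta,D_1$:

$(**)$ for every $L'$, if $|J|$ is large enough, there are $j\in J$ and $J'\subseteq J-j$ with $|J'|\ge L'$ such that every cut is violated by fewer than $D_2$ of the moves $g_i^j$, $i\in J'$.

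This suffices. Determine the thresholds for the at most $c$ stages forwards, and then the required sizes of the index sets backwards. At the end all moves coincide and their number is at least the last threshold, so they violate no cut.

Color each $(D_2+1)$-subset of $J$ by two answers. The first says whether, for its smallest index $j$, the $D_2$ moves $g_i^j$ given by its other indices violate a common cut. The second says the same for its largest index. By Ramsey's theorem, there is a homogeneous set of size at least $\max\{L'+1,3D_2\}$. If one of its answers is no, its smallest or largest index gives $(**)$. So suppose that both answers are yes.

Take a set $I$ of $D_2$ indices of the homogeneous set, with at least $D_2$ others on each side. For every $j\in I$ there are cuts $X_j,Y_j$ of degree less than $k+c$ in $\Gamma^\circ$ such that, for $i\in I$,

$$g_i^j\text{ violates }X_j\text{ if }i>j,\qquad g_i^j\text{ violates }Y_j\text{ if }i<j.$$

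Let $x_i$ be the location of the chosen coordinate in $g_i$. By complementing, assume $x_j\in X_j\cap Y_j$.

Fix an integer $\rho>\ell+c+2/\eta+2$. Let $\rho'$ be such that every $4$-coloring of the pairs of a $\rho'$-set has a homogeneous $\rho$-subset. We choose $I_0\subseteq I$ of size $\rho'$ such that

$(\dagger)$ for each $i\in I_0$, the move $g_i$ violates no cut in the Boolean algebra generated by the sets $X_j,Y_j$ with $j\in I_0-i$.

A random choice fails with probability at most $\rho'D_12^{4^{\rho'}}/(D_2-\rho')$. We define $D_2$ to make this less than $1$.

By $(\dagger)$, for $j<i$ in $I_0$ the cut $X_j$ is violated by $g_i^j$ but not by $g_i$. Hence $x_i\notin X_j$. Likewise $x_i\notin Y_j$ for $i<j$. Pass to $\rho$ indices of $I_0$, renumbered $1,\dots,\rho$, such that each of the statements "$x_i\in X_j$" and "$x_j\in Y_i$" holds for all $i<j$ or for none.

Write $d_i$ for the degree in $\Gamma^\circ_{g_i}$. If the coordinate has an old spoke, let $s$ be its hub. If it has a new spoke, let $x_iy_i$ be the corresponding link of $g_i$.

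Let $X=X_j$ with $j<i$, or $X=Y_j$ with $j>i$. In passing from $g_i$ to $g_i^j$, each spoke of the coordinate changes the degree of $X$ by $\pm1$. The total change is negative, so each change is $-1$. Therefore:

* $s\notin X$ if $s$ is defined, and $y_i\in X$ if $y_i$ is defined;
* $d_i(X)=k$ if the coordinate has one spoke, and $d_i(X)\le k+1$ if it has two.

We obtain a contradiction in each of four cases. The lower bounds on $d_i$ come from $(\dagger)$.

*Case 1: there is no old spoke.* The sets $X_1,Y_3$ have $d_2$-value $k$, contain $y_2$, and avoid $x_2$. Their differences contain $x_1$ and $x_3$, respectively, so they are cuts. Because of the link $x_2y_2$, (2) gives $2k\ge2k+2$.

*Case 2: there is an old spoke, and both statements hold for all pairs.* Then $x_1\in X_{\rho-1}\setminus Y_2$ and $x_\rho\in Y_2\setminus X_{\rho-1}$. Both sets contain $x_2,\dots,x_{\rho-1}$ and avoid $s$. The corresponding old spokes are distinct, so (2) in $\Gamma^\circ$ gives $2(k+c)>2k+2(\rho-2)$. This contradicts the choice of $\rho$.

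In the remaining cases there is an old spoke and, by symmetry, $x_i\notin X_j$ for all $i\ne j$.

*Case 3: there is also a new spoke.* The sets $X_1,X_2,X_3$ contain $y_\rho$, avoid $x_\rho$, and have private terminals $x_1,x_2,x_3$. Applying (3) to $d_\rho$ gives $3(k+1)\ge4k+2$, contrary to $k\ge2$.

*Case 4: there is no new spoke.* The elements in this coordinate are single old spokes and are not forbidden, so they are free. For $j<\rho$, let $P_j$ consist of the vertices of $X_j$ lying in no other $X_i$ with $i<\rho$. Subtracting these sets one at a time and using (2), we get $d_\rho(P_j)=k$.

The sets $P_j$ are disjoint, so at most $\ell+c$ of them contain a hub or a location of $g_\rho$. Each of the others corresponds to a tight cut of $\Gamma$ that lies in $V$ and contains the end of a free spoke. It therefore has weight more than $\eta N$. Hence $\rho-1-\ell-c\le2/\eta$, again contradicting the choice of $\rho$. ∎

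*Proof of Theorem 10.* Take $L$ from Claim 15. It depends only on $h$ and $\eta$, so $\varepsilon$ may be assumed small enough for Claim 14. The shape determines $\varphi$, so the move of Claim 15 is useful. By Claim 14.1, it has at most one element at each contracted vertex. Claim 11 applies. ∎

### 4.5. Proximity theorem.

Theorem 10 brings the ends of two solutions together. Lemmas 7 and 8 let us do the same for their links.

**THEOREM 16.** *For every $h$ there is a constant $C$ such that the following holds for every graph, every $k\ge2$, and any $h$ types. If $F^*$ is a solution and $M$ is feasible, then there is a solution $F$ with profile $M$ and*

$$\|F-F^*\|\le C\,\|M-M(F^*)\|.$$

*Proof.* We may assume that $\Delta=M(F^*)-M\ne0$. Choose a solution $F$ with profile $M$ having as many links in common with $F^*$ as possible, and transfer the common links to $G$. In the new instance,

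$$\text{no solution with profile }M(F)\text{ contains a link of }F^*.\tag{6}$$

Let $N=|F|+|F^*|=\|F-F^*\|$, and suppose that $N>C\|\Delta\|\ge C$, where $C$ is large in terms of $h$.

Put $\delta=1/(10^4h(K+1))$ and $b=\lceil\delta N\rceil\le2\delta N$. Apply Lemma 8 to $F^*$ and $b$, and work with the resulting refined types and the set $H$. Let $Q$ be the matrix that adds up the subtypes of each original type.

Apply Theorem 10.1 repeatedly to the refined instance, which has at most $256h$ types. Each application preserves $N$ and the original profile of $F$. For large $C$, the hypotheses on $N$ and $Q$ therefore hold throughout. We end with a solution, again called $F$, such that $\|\partial F-\partial F^*\|\le b$ in the refined types.

Take a maximum matching between equal ends of $F$ and $F^*$. Call a link of $F^*$ *regular* if its type is in $H$ and both its ends are matched. The multiset $A$ of the other links satisfies

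$$|A|\le(K+1)b\le\frac N{5000h}.$$

Since $|F^*|\ge(N-\|\Delta\|)/2\ge N/3$, at least $N/4$ links are regular. So some type $t\in H$ has at least $N/(1024h)>2|A|$ regular links. They determine a set $S$ of disjoint red–blue pairs at $s_t$ in the good graph $\Gamma=\Gamma(F,H)$.

The graph $\Gamma_S+A$ is good, because it contains every link of $F^*$ either as an edge or as its own pair of spokes at one hub. By Lemma 7, a nonempty subset of $S$, and hence a single pair of $S$, can be split off in $\Gamma$ keeping it good. By Lemma 8.2, this splitting off can be completed. The result is a solution with ends $\partial F$ containing a link of $F^*$, contrary to (6). ∎

## 5. Minimization version.

Let $\gamma\in\mathbb Q_+^h$, and let the cost of $F$ be $\gamma\cdot M(F)$. We show that an optimal profile lies near one obtained by linear programming.

Let $\mathcal V$ be the finite set of nonzero integer vectors of norm at most $c$. Add a small generic positive vector to $\gamma$, and record the signs of the products of the result with the members of $\mathcal V$. For each sign pattern that can occur, fix once and for all an integer vector with that pattern. This assigns to $\gamma$ a positive integer vector $w$, from a finite list depending only on $h$, such that for all $v\in\mathcal V$,

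$$w\cdot v\ne0,\qquad\text{and}\qquad w\cdot v<0\ \Longrightarrow\ \gamma\cdot v\le0.\tag{7}$$

A *fractional solution* is a nonnegative weighting $x$ of the links such that $d_G(X)+d_x(X)\ge k$ for all $\emptyset\ne X\subsetneq V$. Rounding it up gives a solution $\lceil x\rceil$.

**THEOREM 17.** *For every $h$ there is $C'$ such that the following holds for $k\ge2$ and $\gamma\ge0$. If $x$ is a fractional solution of minimum $w$-cost, then some solution of minimum $\gamma$-cost has a profile $M$ with $\|M-M(\lceil x\rceil)\|\le C'n^2$.*

*Proof.* Among the feasible vectors minimizing $\gamma\cdot M$, choose one minimizing $w\cdot M$. Put $F^*=\lceil x\rceil$ and $\Delta=M(F^*)-M$. Each type has at most $n^2$ different links, so $w\cdot\Delta\le\|w\|n^2$. Suppose that $\|\Delta\|>C'n^2$, with $C'$ large.

Take a solution $F$ with profile $M$ as in Theorem 16, and transfer the common links to $G$. Then $N=|F|+|F^*|$ satisfies $\|\Delta\|\le N\le C\|\Delta\|$. Put $w'=\operatorname{sign}(\Delta)/(2c)-w$, the sign being taken coordinatewise. We have

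$$w'\cdot\Delta\ge\frac{\|\Delta\|}{2c}-\|w\|n^2\ge\frac{\|\Delta\|}{4c}\ge\frac N{4cC}.$$

Apply Theorem 10.2 to $w'/(2\|w\|)$, with $\delta=1/(8cC\|w\|)$. After restoring the common links, we get $v\in\mathcal V$ such that $M+v$ is feasible and $w'\cdot v>0$. Thus $w\cdot v<1/2$. By integrality and (7), $w\cdot v<0$ and $\gamma\cdot v\le0$. This contradicts the choice of $M$. ∎

## 6. Applications.

The following problems have a fixed number of types, so section 7 solves them in polynomial time. In all of them $k\ge2$ is part of the input and parallel new edges are allowed.

### 6.1. Edges inside the classes.

Given a fixed number of sets $P_1,\dots,P_r\subseteq V$, make $G$ $k$-edge-connected with the fewest new edges, each lying inside some $P_i$. Take the types $(P_i,P_i)$ with unit costs. The sets need not be disjoint or cover $V$.

### 6.2. Arbitrary patterns, costs, and budgets.

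Let $\{P_1,\dots,P_r\}$ partition $V$, with $r$ fixed. For each $i\le j$, edges between $P_i$ and $P_j$ are either forbidden or have a given nonnegative cost. One type for each allowed pair gives the minimum cost problem.

One may instead impose an upper bound on the number of edges for each allowed pair. Since feasibility is preserved under increasing a coordinate, this is the profile specified problem.

### 6.3. Structured link graphs.

Suppose that the graph of allowed edges is given as a union of a fixed number of cliques and complete bipartite graphs. Each of these is a type, so a smallest augmentation can be found. This includes link graphs with a vertex cover of fixed size, which are unions of that many stars.

## 7. Algorithm and complexity.

The edge multiplicities of $G$ and all other numbers may be given in binary. Solutions are represented by the multiplicities of their links.

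**THEOREM 18.** *For every fixed $h$ there are polynomial algorithms that, given a graph, an integer $k\ge2$, and $h$ types, do the following:*

1. *for a given $M\in\mathbb Z_+^h$, find a solution with profile $M$ or decide that none exists;*
2. *for a given $\gamma\in\mathbb Q_+^h$, find a solution of minimum cost or decide that no solution exists.*

*Proof.* Linear programs over the fractional solutions can be solved in polynomial time by the ellipsoid method [10], since separation is a minimum cut computation. For part 1 we proceed as follows.

*Step 1.* Find a fractional solution $x$ of total weight $M_t$ on each type $t$. If there is none, $M$ is infeasible. Otherwise put $F=\lceil x\rceil$.

*Step 2.* If $M(F)=M$, output $F$. Otherwise obtain $M'\ge M$ from $M(F)$ by decreasing one coordinate by $1$.

*Step 3.* Test all multisets $F'$ with profile $M'$ and $\|F'-F\|\le C$. If one is a solution, replace $F$ by it and return to Step 2. Otherwise $M$ is infeasible.

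If $M$ is feasible, then so is $M'$, and Step 3 succeeds by Theorem 16. There are at most $hn^2$ iterations, each with $(hn^2)^{O(C)}$ minimum cut computations.

For part 2, determine $w$ and a fractional solution $x$ of minimum $w$-cost. If there is no fractional solution, there is no solution. Otherwise apply part 1 to the $O(n^{2h})$ profiles within distance $C'n^2$ of $M(\lceil x\rceil)$, and output the cheapest solution found. It is optimal by Theorem 17. ∎

If $h$ is part of the input, each link can be a type of its own. Part 2 then contains weighted tree augmentation, which is NP-hard [9].

## 8. Conclusion.

We proved a proximity theorem for $k$-edge-connectivity augmentations of a graph, with a constant depending only on the number of edge types. It gives exact polynomial algorithms for prescribed edge counts and for nonnegative costs whenever that number is fixed.

The repeated use of Ramsey's theorem makes the constant enormous, so the result settles the complexity of these problems without giving a practical method. It remains open whether they can be solved in time $f(h)$ times a polynomial of fixed degree. We also leave open the extension to hypergraphs and to symmetric crossing supermodular functions. There inequality (3) is not available, and the full partitions of [2] and the $C_5^*$-obstacles of [4] have to be taken into account.

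## REFERENCES

[1] J. Bang-Jensen, H. N. Gabow, T. Jordán, and Z. Szigeti, *Edge-connectivity augmentation with partition constraints*, SIAM J. Discrete Math., 12 (1999), pp. 160–207.

[2] A. Benczúr and A. Frank, *Covering symmetric supermodular functions by graphs*, Math. Program., 84 (1999), pp. 483–503.

[3] A. Bernáth, R. Grappe, and Z. Szigeti, *Augmenting the edge-connectivity of a hypergraph by adding a multipartite graph*, J. Graph Theory, 72 (2013), pp. 291–312.

[4] A. Bernáth, R. Grappe, and Z. Szigeti, *Partition constrained covering of a symmetric crossing supermodular function by a graph*, SIAM J. Discrete Math., 31 (2017), pp. 335–382.

[5] B. V. Cherkassky, *A solution of a problem on multicommodity flows in a network*, Ekonom. i Mat. Metody, 13 (1977), pp. 143–151 (in Russian).

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986), pp. 251–264.

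[7] J. A. De Loera, R. Hemmecke, S. Onn, and R. Weismantel, *N-fold integer programming*, Discrete Optim., 5 (2008), pp. 231–241.

[8] A. Frank, *Augmenting graphs to meet edge-connectivity requirements*, SIAM J. Discrete Math., 5 (1992), pp. 25–53.

[9] G. N. Frederickson and J. JáJá, *Approximation algorithms for several graph augmentation problems*, SIAM J. Comput., 10 (1981), pp. 270–283.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995), pp. 217–232.

[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[13] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60.

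[14] T. Korhonen and M. Thorup, *Connectivity augmentation is fixed-parameter tractable*, preprint, arXiv:2605.11757, 2026.

[15] L. Lovász, *On some connectivity properties of Eulerian graphs*, Acta Math. Acad. Sci. Hungar., 28 (1976), pp. 129–138.

[16] W. Mader, *A reduction method for edge-connectivity in graphs*, Ann. Discrete Math., 3 (1978), pp. 145–164.

[17] D. Marx and L. A. Végh, *Fixed-parameter algorithms for minimum cost edge-connectivity augmentation*, arXiv:1304.6593, 2013.

[18] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[19] Z. Szigeti, *Edge-connectivity augmentations of graphs and hypergraphs*, in Research Trends in Combinatorial Optimization, W. Cook, L. Lovász, and J. Vygen, eds., Springer, Berlin, 2009.

[20] V. Traub and R. Zenklusen, *A (1.5+ε)-approximation algorithm for weighted connectivity augmentation*, arXiv:2209.07860, 2022.

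[21] T. Watanabe and A. Nakamura, *Edge-connectivity augmentation problems*, J. Comput. System Sci., 35 (1987), pp. 96–144.
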